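# A short proof of the convexificator multiplier rule and value function estimates under a local error bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider finite-dimensional programs with a locally Lipschitz objective, continuous constraint functions with upper semicontinuous upper convexificators, and a closed convex constraint set. Under a local error bound, we prove one inclusion that yields both the Karush–Kuhn–Tucker condition and an estimate for the Fréchet subdifferential of the value function. It also yields the limiting and singular estimates when the objective's convexificator is upper semicontinuous and the solutions satisfy a compactness condition. The proof uses an exact penalty, one difference quotient and separation. No calculus of convexificators or subdifferentials is needed.

*Keywords:* convexificator, error bound, multiplier rule, value function

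## 1. Introduction

Our subject is the program

$$\min f(z)\quad\text{s.t.}\quad g_j(z)\le 0\ (1\le j\le p),\quad h_i(z)=0\ (1\le i\le q),\quad z\in Z. \tag{NLP}$$

Here $f:\mathbb R^d\to\mathbb R$ is locally Lipschitz, the $g_j$ and $h_i$ are continuous, and $Z$ is closed and convex. The feasible set is denoted by $F$. In the parametric case, $z=(x,y)$ and $Z=X\times\mathbb R^m$. The value function is then

$$V(y)=\inf\{f(x,y):(x,y)\in F\},$$

and $S(y)$ is the set of minimizers.

Alavi Hejazi and Nobakhtian [1] derived a Karush–Kuhn–Tucker (KKT) condition for NLP in terms of convexificators, assuming a local error bound. From it they obtained subdifferential estimates and a Lipschitz criterion for $V$. Their tools include sum and chain rules for convexificators. A pseudo-Jacobian version appeared in [2]. For Lipschitz data, such estimates can also be reached through limiting subdifferential calculus; see [3, 8, 11, 13]. Bounded multipliers under an error bound are obtained in [10, Theorem 7.3] from Dini–Hadamard sum and chain rules.

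We make two simplifications. First, we never construct a generalized derivative of the penalty function. Its difference quotient at a feasible point is bounded by a sum of support functions, and this is all that separation requires. Second, we allow the feasible point and the weight of the objective to vary along a sequence. The KKT condition and the three subdifferential estimates, each under its own hypotheses, then become instances of Theorem 1. For bounded upper semicontinuous convexificators, a smoothing step gives one signed multiplier for each equality (Theorem 2).

The ingredients are classical. Exact penalization is Clarke's [5, Proposition 2.4.3]; see [6, Section 8.2.2] for its use with error bounds. Penalizing along a sequence is standard in limiting calculus, as in [8, proof of Theorem 2.6]. Lemma 1 is Dini's monotonicity argument and is close to the mean value theorem of [7]. Reading multipliers off a smooth penalty is McShane's idea [9], developed in [4, 13]. The contribution here is the short route through these ideas.

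**Scope.** The text of [1] available to us ends at its Proposition 1, before the theorems are stated. The statements below are therefore our formulation of the results announced in its abstract and introduction, and we could not compare hypotheses or proofs line by line. For this reason we cover unbounded convexificators, upper regular convexificators and signed multipliers, each under the conditions stated below. We also give counterexamples to several stronger formulations. No result of [1] is used.

Section 2 contains the definitions and two lemmas. Section 3 contains the theorems and examples.

## 2. Preliminaries

Let $\mathbb B$ be the closed Euclidean unit ball and $[a]_+=\max\{a,0\}$. A set $A$ has distance function $d_A$, indicator function $\delta_A$ (zero on $A$ and $+\infty$ elsewhere), and support function $s_A(u)=\sup_{\xi\in A}\langle\xi,u\rangle$. At a reference point $\bar z\in Z$, the tangent and normal cones are

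$$T=\operatorname{cl}\{\alpha(z-\bar z):\alpha\ge0,\ z\in Z\},\qquad N=\{\xi:\langle\xi,z-\bar z\rangle\le0\ \ \forall z\in Z\}.$$

Each is the polar of the other.

Let $\varphi(z)$ be finite. The Fréchet subdifferential $\hat\partial\varphi(z)$ consists of those $w$ such that, for every $\varepsilon>0$, the point $z$ locally minimizes $\varphi-\langle w,\cdot\rangle+\varepsilon\|\cdot-z\|$. Consider sequences $z_k\to z$ with $\varphi(z_k)\to\varphi(z)$ and $v_k\in\hat\partial\varphi(z_k)$. The limits of $v_k$ form the limiting subdifferential $\partial_L\varphi(z)$. The limits of $t_kv_k$ with $t_k\downarrow0$ form the singular subdifferential $\partial^\infty\varphi(z)$.

The Dini derivatives $\varphi^-(z;u)$ and $\varphi^+(z;u)$ are the lower and upper limits of $(\varphi(z+\tau u)-\varphi(z))/\tau$ as $\tau\downarrow0$.

**Definition 1** ([7]). A closed set $\partial\varphi(z)$ is an *upper convexificator* of $\varphi$ at $z$ if $\varphi^-(z;\cdot)\le s_{\partial\varphi(z)}$. It is *upper regular* if $\varphi^+(z;\cdot)=s_{\partial\varphi(z)}$. We call $\partial\varphi$ *upper semicontinuous* (u.s.c.) at $\bar z$ if upper convexificators are chosen at all points near $\bar z$ and, for each $\varepsilon>0$, the inclusion $\partial\varphi(z)\subset\partial\varphi(\bar z)+\varepsilon\mathbb B$ holds near $\bar z$.

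Every convexificator in the sense of [1] is an upper convexificator, and only the upper property will be used. We write $s_\varphi$ for $s_{\partial\varphi(\bar z)}$. "Bounded" refers to the set $\partial\varphi(\bar z)$.

**Lemma 1.** *Let $\varphi$ be continuous and let $\partial\varphi$ be u.s.c. at $\bar z$. For every $\varepsilon>0$ there is an open ball $U$ about $\bar z$ such that*

$$\alpha\big(\varphi(z+u)-\varphi(z)\big)\le s_\varphi(\alpha u)+\varepsilon\|\alpha u\|\qquad(z,\,z+u\in U,\ \alpha\in\mathbb R).$$

*In particular, $\varphi$ is Lipschitz near $\bar z$ if $\partial\varphi$ is also bounded.*

**Proof.** Choose $U$ on which $\partial\varphi(\cdot)\subset\partial\varphi(\bar z)+\varepsilon\mathbb B$. By homogeneity and by exchanging the endpoints, it suffices to treat $\alpha=1$. Take any real $a>s_\varphi(u)+\varepsilon\|u\|$. The continuous function $\tau\mapsto\varphi(z+\tau u)-a\tau$ has negative lower right Dini derivative throughout $[0,1)$. Its minimum on $[0,1]$ is therefore attained at $1$, so $\varphi(z+u)-\varphi(z)\le a$. □

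**Lemma 2.** *Let $K$ be nonempty and convex. If $\langle w,u\rangle\le s_K(u)$ for all $u\in T$, then $w\in\operatorname{cl}(K+N)$. If $K$ is compact, it suffices to test $u\in Z-\bar z$, and the closure may be omitted.*

**Proof.** If $w\notin\operatorname{cl}(K+N)$, separation gives $u$ with $\langle w,u\rangle>s_K(u)+s_N(u)$. Since $N$ is a cone, this forces $s_N(u)=0$ and $u\in T$, a contradiction. For compact $K$, the set $K+N$ is closed, and the inequality extends from $Z-\bar z$ to $T$ by homogeneity and continuity. □

## 3. Main results

Fix $\bar z\in F$ and a Lipschitz constant $L>0$ of $f$ near $\bar z$. Inequalities that are inactive at $\bar z$ play no role nearby. From now on, $j$ runs only over the active indices, and the other multipliers are zero. Put

$$\rho(z)=\sum_j[g_j(z)]_++\sum_i|h_i(z)|.$$

**Definition 2.** The *local error bound* holds at $\bar z$ if there are $\sigma>0$ and $\kappa\ge0$ such that

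$$d_F(z)\le\sigma\rho(z)+\kappa\, d_Z(z)\qquad\text{for all } z \text{ near }\bar z. \tag{1}$$

**Remark 1.** Measuring the residual in another norm changes only $\sigma$. If $\rho$ has Lipschitz constant $\ell$ near $\bar z$, it is enough to assume (1) for $z\in Z$: projecting onto $Z$ then gives (1) with $\kappa=1+\sigma\ell$. By Lemma 1, this applies whenever the convexificators of the constraints are bounded and u.s.c.

All our conclusions concern limits of the form

$$z_k\in F,\quad t_k\ge0,\quad w_k\in\hat\partial(t_kf+\delta_F)(z_k),\qquad (z_k,t_k,w_k)\to(\bar z,t,w). \tag{2}$$

We set $c=\sigma(tL+\|w\|)$ and

$$C=\sum_j\operatorname{co}\big(\{0\}\cup\partial g_j(\bar z)\big)+\sum_i\operatorname{co}\big(\partial h_i(\bar z)\cup-\partial h_i(\bar z)\big).$$

Thus

$$s_C(u)=\sum_j[s_{g_j}(u)]_++\sum_i\max\{s_{h_i}(u),\,s_{h_i}(-u)\}.$$

**Theorem 1.** *Assume (1) and (2), and let the $\partial g_j$ and $\partial h_i$ be u.s.c. at $\bar z$. Let $\partial f(\bar z)$ be an upper convexificator of $f$. Suppose that either $z_k=\bar z$ for all $k$ or $\partial f$ is u.s.c. at $\bar z$. Then*

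$$w\in\operatorname{cl}\big(t\operatorname{co}\partial f(\bar z)+c\,C+N\big). \tag{3}$$

*The closure may be omitted if all the convexificators are bounded.*

**Proof.** If $c=0$, then $t=0$ and $w=0$, and (3) is trivial. So let $c>0$.

The point $z_k$ is a local minimizer on $F$ of

$$\varphi_k(z)=t_kf(z)-\langle w_k,z\rangle+\|z-z_k\|/k.$$

Near $\bar z$, this function has Lipschitz constant $L_k=t_kL+\|w_k\|+1/k$, and $\sigma L_k\to c$. Let $k$ be large and let $z$ be close to $z_k$. A point $z'\in F$ nearest to $z$ satisfies $\|z'-z_k\|\le2\|z-z_k\|$. Hence, by (1),

$$\varphi_k(z_k)\le\varphi_k(z')\le\varphi_k(z)+L_k\big(\sigma\rho(z)+\kappa\, d_Z(z)\big). \tag{4}$$

Fix $u\in T$ with $s_C(u)<\infty$. Put $z=z_k+\tau u$ in (4), divide by $\tau$, and take the lower limit as $\tau\downarrow0$. Since $\rho(z_k)=d_Z(z_k)=0$, we get

$$\langle w_k,u\rangle\le t_kf^-(z_k;u)+\sigma L_k\,\rho^+(z_k;u)+\kappa L_k\,d_Z^+(z_k;u)+\|u\|/k. \tag{5}$$

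We bound the first three terms on the right as $k\to\infty$.

- The numbers $f^-(z_k;u)$ are bounded by $L\|u\|$ in absolute value. Under either hypothesis on $f$, their upper limit is at most $s_f(u)$.
- Since $g_j(z_k)\le0$ and $h_i(z_k)=0$, Lemma 1 with $\alpha=\pm1$ gives $\limsup_k\rho^+(z_k;u)\le s_C(u)$.
- For $z\in Z$ and $\alpha\ge0$, the point $z_k+\tau\alpha(z-z_k)$ lies in $Z$ for small $\tau$. Hence $d_Z^+(z_k;u)\le\|u-\alpha(z-z_k)\|$. Since $u\in T$, it follows that $d_Z^+(z_k;u)\to0$.

Thus $\langle w,u\rangle\le s_K(u)$ for $K=t\operatorname{co}\partial f(\bar z)+cC$. This inequality is trivial when $s_C(u)=\infty$, so it holds on all of $T$. Lemma 2 completes the proof. □

**Corollary 1 (KKT condition).** *Let $\bar z$ be a local solution of NLP at which (1) holds and the $\partial g_j$ and $\partial h_i$ are u.s.c. For every upper convexificator $\partial f(\bar z)$,*

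$$0\in\operatorname{cl}\big(\operatorname{co}\partial f(\bar z)+\sigma L\,C+N\big).$$

*If all the convexificators are bounded, there are $\lambda_j,\mu_i',\mu_i''\in[0,\sigma L]$ such that*

$$0\in\operatorname{co}\partial f(\bar z)+\sum_j\lambda_j\operatorname{co}\partial g_j(\bar z)+\sum_i\big(\mu_i'\operatorname{co}\partial h_i(\bar z)-\mu_i''\operatorname{co}\partial h_i(\bar z)\big)+N.$$

**Proof.** Take $(z_k,t_k,w_k)=(\bar z,1,0)$ in Theorem 1. For the second assertion, group the terms of the convex combinations defining $C$. □

**Remark 2.** When $z_k=\bar z$ for all $k$, Lemma 1 is needed only for the inequalities

$$g_j^+(\bar z;u)\le s_{g_j}(u),\qquad(\pm h_i)^+(\bar z;u)\le s_{h_i}(\pm u).$$

These may therefore replace upper semicontinuity. In particular, upper regular convexificators of the $g_j$ are allowed. If all the convexificators are also bounded, Lemma 2 lets us take $u\in Z-\bar z$, so (1) is needed only on $Z$.

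For bounded u.s.c. convexificators, the two multipliers of each equality can be merged into one.

**Theorem 2.** *Assume (2), and assume (1) for $z\in Z$. Let $\partial f$, $\partial g_j$ and $\partial h_i$ be bounded and u.s.c. at $\bar z$. Then there are $\lambda_j\in[0,c]$ and $\mu_i\in[-c,c]$ such that*

$$w\in t\operatorname{co}\partial f(\bar z)+\sum_j\lambda_j\operatorname{co}\partial g_j(\bar z)+\sum_i\mu_i\operatorname{co}\partial h_i(\bar z)+N. \tag{6}$$

**Proof.** Keep $\varphi_k$ and $L_k$ as above, and put $c_k=\sigma L_k$. For large $k$, choose $r_k\in(0,1/k)$ so that (4) holds on $Z_k=Z\cap(z_k+r_k\mathbb B)$. Choose $\eta_k>0$ with $c_k(p+q)\eta_k<r_k/k$. Let $\hat z_k$ minimize

$$\Phi_k=\varphi_k+\frac{\|\cdot-z_k\|}{k}+c_k\sum_j\sqrt{[g_j]_+^2+\eta_k^2}+c_k\sum_i\sqrt{h_i^2+\eta_k^2}$$

over the compact set $Z_k$. By (4),

$$\varphi_k(z_k)+\|\hat z_k-z_k\|/k\le\Phi_k(\hat z_k)\le\Phi_k(z_k)<\varphi_k(z_k)+r_k/k.$$

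So $\|\hat z_k-z_k\|<r_k$. Hence $\hat z_k$ is a local minimizer of $\Phi_k$ on $Z$, and $\hat z_k\to\bar z$.

Each square root is a $C^1$ function of the corresponding constraint value. Let $\lambda_j^k\in[0,c_k]$ and $\mu_i^k\in[-c_k,c_k]$ be $c_k$ times these derivatives at $g_j(\hat z_k)$ and $h_i(\hat z_k)$. Passing to a subsequence, we may assume that they converge to $\lambda_j$ and $\mu_i$.

Fix $z\in Z$ and put $u_k=z-\hat z_k$. For small $\tau>0$ we have $\Phi_k(\hat z_k+\tau u_k)\ge\Phi_k(\hat z_k)$. Expand the square roots to first order; the remainders are $o(\tau)$ because the constraints are Lipschitz near $\bar z$. Apply Lemma 1, divide by $\tau$, and let $\tau\downarrow0$. This gives

$$\langle w_k,u_k\rangle\le t_ks_f(u_k)+\sum_j\lambda_j^ks_{g_j}(u_k)+\sum_is_{h_i}(\mu_i^ku_k)+e_k,$$

where $e_k\to0$. In the limit, $\langle w,z-\bar z\rangle\le s_K(z-\bar z)$, where $K$ is the compact convex set on the right of (6) without $N$. Lemma 2 gives (6). □

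**Remark 3.** For the constant sequence $(\bar z,1,w)$, Theorem 2 also holds if $\partial f(\bar z)$ is upper regular instead of u.s.c. Indeed, put $\tilde f=s_f(\cdot-\bar z)=f^+(\bar z;\cdot-\bar z)$. The Lipschitz property of $f$ and compactness of the unit sphere give

$$f(z)-f(\bar z)\le\tilde f(z)+o(\|z-\bar z\|).$$

Hence $w\in\hat\partial(\tilde f+\delta_F)(\bar z)$. The function $\tilde f$ is $L$-Lipschitz and, by subadditivity of $s_f$, has the constant upper convexificator $\partial f(\bar z)\subset L\mathbb B$. Apply Theorem 2 to $\tilde f$.

We now turn to the value function. Let $V(\bar y)$ be finite. For $\bar x\in S(\bar y)$, let $M_t(\bar x)$ be the set of $v$ for which $w=(0,v)$ satisfies (3) at $\bar z=(\bar x,\bar y)$. The error bound and the convexificators refer to the joint variable $(x,y)$.

**Theorem 3.** *Let $S_0\subset S(\bar y)$ be nonempty. At each $(\bar x,\bar y)$ with $\bar x\in S_0$, assume that (1) holds, that the $\partial g_j$ and $\partial h_i$ are u.s.c., and that an upper convexificator of $f$ is given.*

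*(i) For every $\bar x\in S_0$, we have $\hat\partial V(\bar y)\subset M_1(\bar x)$.*

*(ii) Suppose also that $\partial f$ is u.s.c. at these points. Suppose that whenever $y_k\to\bar y$ and $V(y_k)\to V(\bar y)$, there are, along a subsequence, $x_k\in S(y_k)$ converging to a point of $S_0$. Then*

$$\partial_LV(\bar y)\subset\bigcup_{\bar x\in S_0}M_1(\bar x),\qquad\partial^\infty V(\bar y)\subset\bigcup_{\bar x\in S_0}M_0(\bar x).$$

*(iii) In addition to the hypotheses of (ii), suppose that $V$ is locally lower semicontinuous at $\bar y$ and that $M_0(\bar x)=\{0\}$ for all $\bar x\in S_0$. Then $V$ is Lipschitz near $\bar y$.*

*If all the convexificators are bounded and u.s.c., these statements remain true with $M_t$ defined by (6) instead of (3).*

**Proof.** Let $v\in\hat\partial V(y)$ and $x\in S(y)$. For $(x',y')\in F$,

$$f(x',y')-f(x,y)\ge V(y')-V(y)\ge\langle v,y'-y\rangle-o(\|y'-y\|).$$

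Therefore $(0,tv)\in\hat\partial(tf+\delta_F)(x,y)$ for every $t>0$. Part (i) is now Theorem 1 for a constant sequence.

For (ii), take the sequences $y_k$, $v_k$ and $t_k$ defining a limiting subgradient ($t_k=1$) or a singular subgradient ($t_k\downarrow0$). Select $x_k$ as in the hypothesis, and apply Theorem 1 with $z_k=(x_k,y_k)$ and $w_k=(0,t_kv_k)$.

Part (iii) follows from (ii) and the standard criterion [12, Theorem 9.13]: a function that is finite and locally lower semicontinuous at a point is Lipschitz near that point if and only if it has no nonzero singular subgradient there.

For the last assertion, use Theorem 2 in place of Theorem 1. □

**Remark 4.** Local lower semicontinuity means that, for some $\varepsilon>0$, the sets $\{y\in\bar y+\varepsilon\mathbb B:V(y)\le\alpha\}$ are closed for all $\alpha\le V(\bar y)+\varepsilon$. Suppose that $S(y)$ meets a fixed compact set whenever $\|y-\bar y\|\le\varepsilon$ and $V(y)\le V(\bar y)+\varepsilon$ (restricted inf-compactness). Extracting convergent subsequences of these solutions gives both local lower semicontinuity and the sequential condition in (ii), with $S_0=S(\bar y)$. If $S$ is inner semicontinuous at $(\bar y,\bar x)$, one may take $S_0=\{\bar x\}$.

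The following examples explain the restrictions in the theorems. In each, $\bar z=0$ is a solution, and oscillating terms are extended by continuity.

**Example 1 (the constraints need some regularity).** On $Z=\mathbb R$, let $f(z)=z$ and $g_{1,2}(z)=|z|(\tfrac12\pm\sin\log|z|)$. Then $\rho\ge g_1+g_2=|z|$, so $F=\{0\}$ and (1) holds. Since $g_j^-(0;u)\le0\le g_j^+(0;u)$, the set $\{0\}$ is a convexificator of both constraints at $0$. With $\partial f(0)=\{1\}$, the KKT condition fails.

**Example 2 (unbounded convexificators require the closure).** On $Z=\mathbb R^2$, let $f(a,b)=a-b^3$ and $g(a,b)=b-a^{1/3}$, with the constant upper convexificator $\partial g=(-\infty,0]\times\{1\}$. Near $0$ we have $d_F\le[b^3-a]_+\le[g]_+$, so (1) holds. Yet $0\notin(1,0)+\lambda\,\partial g$ for every $\lambda\ge0$.

**Example 3 (unbounded convexificators require (1) outside $Z$).** Let $Z=\{(a,b):b\ge a^2\}$, $f=a$ and $g=b^{1/3}$, with $\partial f=\{(1,0)\}$ and $\partial g=\{0\}\times\mathbb R$. Then $F=\{0\}$, and $d_F\le2\rho$ on $Z$ near $0$. For $t=1$, every vector on the right of (3) has first coordinate $1$, so the KKT condition fails.

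**Example 4 (signed multipliers need some regularity of $f$).** On $Z=\mathbb R^2$, let $h(a,b)=b-a\sin\log|a|$ and $f=-|h|$, with $\partial h=[-2,2]\times\{1\}$. Then $d_F\le|h|$ and $f^-(0;u)=-|u_1|-|u_2|$. Thus $\{(1,0)\}$ is an upper convexificator of $f$ at $0$, and Corollary 1 applies. However, $0\notin(1,0)+\mu\,\partial h$ for every $\mu\in\mathbb R$.
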